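# CONTAMINATION BIAS IN HIGH DIMENSIONS: MINIMAX RATES AND A THREE-QUARTERS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum contamination bias of Tukey's median functional at a spherical distribution does not depend on the dimension. We ask what remains of this property for estimates computed from $n$ independent observations of an $\varepsilon$-contaminated distribution in $\mathbb R^d$. Our criterion is the largest truncated root mean squared error of a univariate projection of the estimate, which is a finite sample counterpart of the maximum bias. For $d\le cn$ and $1/n\le\varepsilon\le c$, with $c$ a small constant, we determine its minimax value up to constant factors. The lower bound holds for every estimate at the normal model with known scatter. It is attained by an affine equivariant estimate, depending on $\varepsilon$, at all elliptical distributions whose marginals satisfy a mild quantile condition. If $d/n\to\gamma\in(0,c)$ and $\varepsilon\log(1/\varepsilon)\le\gamma$, the limiting value has order $\varepsilon^{3/4}\{\gamma\log(1/\varepsilon)\}^{1/4}$. We also determine the minimax rate under any bound on the total mean squared error.

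*Key words and phrases.* Affine equivariance, contamination bias, gross error model, high dimensions, minimax rate, Tukey's median, unseen species.

## 1. Introduction and summary

Huber (1964) showed that the univariate median has the smallest maximum bias over contamination neighborhoods of a symmetric unimodal distribution. Lower bounds for multivariate location were given by He and Simpson (1993) and Adrover and Yohai (2002). Chen and Tyler (2002) found that, for small amounts of contamination, Tukey's median comes within a factor of about two of these bounds in every dimension. Each projection of Tukey's median is therefore almost as resistant as the median of the projected distribution. In their Section 5.1 they also argued that regular asymptotically normal estimates must lose a factor $\sqrt d$, and they warned that a calculation for functionals need not describe what happens at empirical distributions.

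This raises a question about estimates. *How well can a single estimate of multivariate location serve for each of its projections?* For one direction chosen in advance, the univariate median has error of order $n^{-1/2}+\varepsilon$. Chen, Gao and Ren (2018) showed that the Euclidean error of Tukey's median has the minimax order $(d/n)^{1/2}+\varepsilon$. When $d>n\varepsilon^2$, that result is dominated by sampling noise, which is spread over $d$ directions, and it says little about the bias, which lies in one.

We answer the question, up to constant factors, for independent observations from the gross error model with $d\le cn$ and $1/n\le\varepsilon\le c$. Our findings are as follows.

1. The minimax root mean squared error in the worst direction, truncated as in (3) below, has order
$$
\frac1{\sqrt n}+\varepsilon\Lambda^{1/2}+\varepsilon^{3/4}\Big(\frac{d\Lambda}{n}\Big)^{1/4}+\Big\{\frac{\varepsilon d}{n\log(en\varepsilon)}\Big\}^{1/2},\qquad \Lambda=\log\Big(e+\frac d{n\varepsilon^2}\Big). \tag{1}
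$$
The lower bound holds for all estimates at the normal model with known scatter.
2. The rate is attained by an affine equivariant estimate at all elliptical distributions satisfying condition (2), including the multivariate Cauchy. The estimate uses $\varepsilon$, but not the scatter or the radial distribution.
3. When $d/n$ has a small positive limit, the limiting minimax error has order $\varepsilon^{3/4}\log^{1/4}(1/\varepsilon)$ as $\varepsilon\to0$. In this regime no estimate has finite contamination sensitivity.
4. An estimate with minimax Euclidean error, such as Tukey's median, cannot improve on the exponent $1/2$ in place of $3/4$. We find the order of the whole trade-off between the two criteria.

The closest earlier work concerns adversarial changes to a normal sample with known scatter. Iverson, Kamath, Mouzakis and Smith (2026) show that altering $n\varepsilon$ observations can move any accurate estimate by an amount of order $\varepsilon+(\varepsilon d/n)^{1/2}$. Chen, Ding, Majid and McKelvie (2026) recover the mean of the clean sample to this accuracy, up to logarithms. Their result gives the best earlier upper bound for our problem that we know of. The improvement in (1) is at most logarithmic in $n$, but for fixed $\varepsilon$ it changes the exponent of the limiting bias.

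The scale $\varepsilon^{3/4}(d/n)^{1/4}$, and conditions on submatrices of the Gram matrix, appear in the work of Canonne, Hopkins, Li, Liu and Narayanan (2023) on robust *testing*. The directional bounds of Lugosi and Mendelson (2020) hold simultaneously in all directions and so contain a term of order $(d/n)^{1/2}$ in the spherical case. Euclidean error for nonspherical normal data is studied by Minasyan and Zhivotovskiy (2023) and Minsker and Shen (2024).

Section 2 contains the definitions. The lower bound is stated in Section 3, and the estimate and the upper bound in Section 4. Section 5 discusses special cases. All proofs are in the Appendix.

## 2. Maximum bias in finite samples

Fix $A\ge8$. Let $\mathcal E_A$ be the class of distributions $P$ of $\mu+\Sigma^{1/2}Z$, where $\Sigma$ is positive definite and $Z$ is spherically symmetric in $\mathbb R^d$, with a continuous marginal distribution function $F_o$ satisfying
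$$
\min(t/A,\,2/5)\le F_o(t)-\tfrac12\le At,\qquad t\ge0. \tag{2}
$$
In every dimension, $\mathcal E_8$ contains the normal distributions and the multivariate $t$ distributions with at least one degree of freedom.

Write $P(\varepsilon,Q)=(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary, and $|x|_\Sigma^2=x'\Sigma^{-1}x$. The maximum bias of a functional $T$ is $\sup_Q|T(P(\varepsilon,Q))-\mu|_\Sigma$. For an estimate $T$ based on $n$ independent observations from $P(\varepsilon,Q)$, define the *directional risk* $R_n$ and the *total risk* $D_n$ by
$$
R_n^2(\varepsilon;T,P)=\sup_Q\,\sup_{u\ne0}E\Big[\frac{\{u'(T-\mu)\}^2}{u'\Sigma u}\wedge n\Big], \tag{3}
$$
$$
D_n^2(\varepsilon;T,P)=\sup_QE\big[|T-\mu|_\Sigma^2\wedge n\big]. \tag{4}
$$
Some truncation is needed because, with positive probability, every observation comes from $Q$.

Apart from the truncation, the supremum over $u$ in (3) is within a factor of two of the squared bias $|ET-\mu|_\Sigma^2$ plus the largest standardized variance of a projection of $T$. If $d$ is fixed and the estimate converges to its functional in truncated mean square, uniformly in $Q$, then $R_n$ converges to the maximum bias. Unlike $D_n$, it does not accumulate the sampling noise of $d$ directions.

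Throughout, $\Lambda$ is as in (1), $1\le M\le\infty$, and
$$
k=n\varepsilon,\qquad L=\log(1/\varepsilon),\qquad \ell=\log\{e\min(k,M/\varepsilon)\}, \tag{5}
$$
$$
\rho_M=\frac1{\sqrt n}+\varepsilon\Lambda^{1/2}+\varepsilon^{3/4}\Big(\frac{d\Lambda}{n}\Big)^{1/4}+\Big(\frac{\varepsilon d}{n\ell}\Big)^{1/2}. \tag{6}
$$
Thus $\rho_\infty$ is the rate (1). The letters $c,C$ denote positive constants that may change from line to line and depend at most on $A$. For $d\le n$ and $\varepsilon\le c$ we have $\Lambda\le CL$, and $\Lambda\ge L$ when $d\ge k$.

## 3. Normal distributions

We consider estimates whose total risk satisfies
$$
\sup_\mu D_n^2(\varepsilon;T,N(\mu,I_d))\le M(d/n+\varepsilon^2). \tag{7}
$$
For $M=\infty$ this is no restriction.

**THEOREM 3.1.** *There is an absolute constant $c>0$ such that, for $1\le d\le n$, $1/n\le\varepsilon\le c$ and $1\le M\le\infty$, every estimate $T$ satisfying (7) has*
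$$
\sup_\mu R_n(\varepsilon;T,N(\mu,I_d))\ge c\rho_M .
$$

Two kinds of contamination are responsible. The first is a normal cluster, shifted in an unknown direction $v$. It moves the mean along $v$, while the data say too little about $v$ for the movement to be corrected. This gives the second and third terms of (6). The proof combines a vector form of the Chapman–Robbins argument with a truncated second moment calculation of the kind used by Banks, Moore, Vershynin, Verzelen and Xu (2018).

The second is a discrete distribution whose atoms are themselves a sample from the normal model. An atom that is observed once looks exactly like a good observation. The only evidence about $Q$ comes from repeated atoms, and we choose the masses so that this evidence does not reveal the direction of the bias. This gives the last term. The masses are found by moment matching, as in work on unseen species; see Wu and Yang (2019).

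## 4. Elliptical distributions

**THEOREM 4.1.** *There are constants $c,C>0$, depending only on $A$, with the following property. For $1\le d\le cn$, $1/n\le\varepsilon\le c$ and $1\le M\le\infty$, there is an affine equivariant estimate $T$, depending only on $n,d,\varepsilon,M$ and $A$, such that for all $P\in\mathcal E_A$,*
$$
R_n(\varepsilon;T,P)\le C\rho_M\qquad\text{and}\qquad D_n^2(\varepsilon;T,P)\le CM(d/n+\varepsilon^2).
$$

The neighborhoods increase with $\varepsilon$, and changing $n$ or $\varepsilon$ by a bounded factor changes these bounds by a bounded factor. We may therefore describe the estimate for three independent samples, each of size $n$, with $k=n\varepsilon\ge1$. Below, $C_0,\dots,C_3$ are sufficiently large constants depending on $A$, chosen in that order.

### 4.1. Standardization

From the first sample compute Tukey's median $\tilde\mu$ and, for each $u$, the interquartile range $s(u)$ of the values $u'X_i$. Let $\tilde\Sigma$ be the centroid of the compact convex set of symmetric matrices $\Gamma$ with
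$$
s(u)^2\le u'\Gamma u\le25A^4s(u)^2\quad\text{for all }u. \tag{8}
$$
This is a variant of the projection estimates of Maronna, Stahel and Yohai (1992). If the set is empty or $\tilde\Sigma$ is singular, put $T=\tilde\mu$.

Otherwise replace each remaining observation $X$ by $x=\tilde\Sigma^{-1/2}(X-\tilde\mu)$, and then by $g(x)x$, where
$$
g(x)=\min\{1,(2-|x|^2/(C_0d))_+\}.
$$
Call the resulting second and third samples $Y_1,\dots,Y_n$ and $Y_1^*,\dots,Y_n^*$. Let $\hat g$ be the larger of $1/2$ and the average of $g(x)$ over the second sample. The estimate is
$$
T=\tilde\mu+\tilde\Sigma^{1/2}\hat\nu/\hat g, \tag{9}
$$
with $\hat\nu$ defined next. Ties between index sets are broken in a fixed order. Then $\hat\nu$ is orthogonally equivariant, and so $T$ is affine equivariant.

### 4.2. The case $d\le k$

Put $\tau=C_1\Lambda^{1/2}$ and $\psi(t)=\operatorname{sign}(t)(|t|-\tau)_+$. Choose $S\subset\{1,\dots,n\}$ to minimize
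$$
\Psi(S)=\sup_{|u|\le1}\Big|\sum_{i\in S}\psi(u'Y_i)\Big|+\tau(n-|S|), \tag{10}
$$
and let $\hat\nu=n^{-1}\sum_{i\in S}Y_i$.

### 4.3. The case $d>k$

Put
$$
J=\min\{\lceil\ell/14\rceil,\lceil1/\varepsilon\rceil\},\qquad \Delta^2=L+(dL/k)^{1/2}+d/(kJ). \tag{11}
$$
Call an index set *admissible* if, for each of its subsets $U$ and all real $a_i$,
$$
\sum_{i,j\in U,\ i\ne j}a_ia_jY_i'Y_j\le C_2(|U|+k)\Delta^2\sum_{i\in U}a_i^2. \tag{12}
$$
Let $S$ be a largest admissible set. This step removes shifted clusters.

Removing repeated points would not cure the second kind of contamination, since the atoms observed only once would remain. Instead, we use the repeated points to cancel them. Define
$$
\phi(y,z)=\min\Big\{1,\ \frac{(|y'z|-C_3\sqrt{dL})_+^2}{k^2\Delta^4}\Big\}, \tag{13}
$$
$$
c_j=\frac{(-1)^j}{(2j+1)J^j}\binom{J+j}{2j},\qquad h_j=c_j\,n^j\Big/\binom nj,\qquad 0\le j\le J, \tag{14}
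$$
and $h_j=0$ for $j>J$. Let $N(y)$ count the successes in $n$ independent trials with success probabilities $\phi(y,Y_1^*),\dots,\phi(y,Y_n^*)$. Let $W(y)$ be the expectation of $h_{N(y)}$ over these trials, with the data held fixed. Finally, put
$$
\hat\nu=\frac1n\sum_{i\in S}W(Y_i)Y_i. \tag{15}
$$
A point with no close match in the third sample has weight $h_0=1$. A point with exactly one has the negative weight $h_1=-(J+1)/6$. Extrapolation with alternating weights is due to Good and Toulmin (1956). Logarithmic gains from it, and Chebyshev coefficients like those in (14), are known from Orlitsky, Suresh and Wu (2016) and Wu and Yang (2019).

## 5. Some special cases with discussion

### 5.1. Dimension proportional to the sample size

For fixed $\varepsilon$, the first and last terms of (1) vanish as $n\to\infty$. Theorems 3.1 and 4.1 therefore give the following.

**COROLLARY 5.1.** *Fix $0<\varepsilon\le c$ and let $n\to\infty$ with $d/n\to\gamma\in[0,c)$. The lower and upper limits of $\inf_T\sup_{P\in\mathcal E_A}R_n(\varepsilon;T,P)$ are both within constant factors of*
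$$
\begin{cases}
\varepsilon, & \gamma\le\varepsilon^2,\\[2pt]
\varepsilon\{\log(e\gamma/\varepsilon^2)\}^{1/2}, & \varepsilon^2\le\gamma\le\varepsilon\log(1/\varepsilon),\\[2pt]
\varepsilon^{3/4}\{\gamma\log(1/\varepsilon)\}^{1/4}, & \varepsilon\log(1/\varepsilon)\le\gamma.
\end{cases} \tag{16}
$$
*The same holds if $P$ is restricted to the distributions $N(\mu,I_d)$, or $T$ to affine equivariant estimates.*

The first line is the dimension-free behavior seen at the level of functionals. For any $\gamma>0$, the third line applies to all small $\varepsilon$, so the curve has infinite slope at the origin.

### 5.2. Tukey's median and the cost of small bias

For $d\le cn$, Tukey's median satisfies (7) with an absolute constant $M$; see Chen, Gao and Ren (2018) or Lemma A.2. By Theorem 3.1, every such estimate has
$$
\sup_\mu R_n(\varepsilon;T,N(\mu,I_d))\ge c\{\varepsilon d/(nL)\}^{1/2}. \tag{17}
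$$
Thus no estimate is minimax, up to constants, for both $R_n$ and $D_n$ over our whole range.

More precisely, in the third regime of (16), the last term of (6) is at most of the order of the third exactly when $\log(eM/\varepsilon)$ is at least of order $\{\gamma/(\varepsilon L)\}^{1/2}$. The smallest bias can be attained with a total risk that stays bounded as $n\to\infty$, but the bound must grow very quickly as $\varepsilon\to0$.

### 5.3. Shrinking neighborhoods

Let $\varepsilon=n^{-1/2}$ and $2\le d\le n^{1/2}$, with $n$ large. The influence function calculation of Chen and Tyler (2002) for regular estimates suggests a directional error of order $(d/n)^{1/2}$. The maximum bias of Tukey's functional suggests $n^{-1/2}$. By (1), the minimax order is $\{(\log d)/n\}^{1/2}$. A loss due to dimension is unavoidable, but it is only logarithmic.

### 5.4. The role of the contamination model

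Theorem 4.1 depends on the outliers being independent draws from one distribution. Suppose instead that up to $k$ of the observations are arbitrary fixed points and the rest are independent $N(\mu,I_d)$. For $d\le n$ and $1/n\le\varepsilon\le c$, every estimate then satisfies
$$
E[\{u'(T-\mu)\}^2\wedge n]\ge c\,\varepsilon d/n \tag{18}
$$
for some $\mu$, some fixed points and some unit vector $u$. This is a directional form of the variance obstruction of Iverson, Kamath, Mouzakis and Smith (2026). The two contamination models therefore lead to different powers of $\varepsilon$ when $d$ is proportional to $n$.

We have not determined sharp constants, and the estimate of Section 4 involves a search over subsets. Whether (1) can be attained in polynomial time is left open.

## APPENDIX: PROOFS AND TECHNICAL RESULTS

We use the Bennett, Bernstein, Efron–Stein, bounded differences, Vapnik–Chervonenkis, symmetrization and contraction inequalities in their standard forms; see Boucheron, Lugosi and Massart (2013). If $q$ is a coordinate of a uniform random unit vector in $\mathbb R^d$, then
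$$
Eq^{2j}\le(2j-1)!!\,d^{-j},\qquad Ee^{tq}\le e^{t^2/(2d)},\qquad \Pr(|q|\ge c/\sqrt d)\ge\tfrac12. \tag{19}
$$

**PROOF OF THEOREM 3.1: THE FIRST THREE TERMS.** Write $R=\sup_\mu R_n(\varepsilon;T,N(\mu,I_d))$. Normal samples with means $n^{-1/2}$ apart are within total variation distance $1/2$. Normal distributions with means $\varepsilon$ apart have intersecting contamination neighborhoods. The two-point argument thus gives
$$
R\ge c(n^{-1/2}+\varepsilon). \tag{20}
$$

We first remove the truncation for $|\mu|\le1$. Averaging (3) over $u$ and using (19) gives $\Pr(|T|>2\sqrt n)\le CR^2$. Hence $T_0=T\,1(|T|\le2\sqrt n)$ satisfies $E\{u'(T_0-\mu)\}^2\le CR^2$ for all unit $u$, all $Q$ and all $|\mu|\le1$.

Let $0<\delta\le1/\varepsilon$ and let $v$ be a uniform unit vector. Independently of $v$, let $z_1,\dots,z_n$ be independent Bernoulli$(\varepsilon)$ variables minus $\varepsilon$. Given $(v,z)$, draw independent $X_i\sim N(\delta z_iv,I_d)$. Given $v$ alone, this is a sample from an $\varepsilon$-contamination of $N(-\varepsilon\delta v,I_d)$.

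Let $E_0$ denote expectation under a standard normal sample, and let $f_{v,z}$ be the likelihood ratio relative to it. For an event $\Omega$ depending on $z$, with probability at least $1/2$, put $F=E_{v,z}(vf_{v,z}1_\Omega)$. Since $E_0|T_0|^2\le CdR^2$,
$$
CR\ge E\{v'(T_0+\varepsilon\delta v)1_\Omega\}\ge\frac{\varepsilon\delta}2+E_0(T_0'F)\ge\frac{\varepsilon\delta}2-CR\,(dE_0|F|^2)^{1/2}.
$$
Let $(\tilde v,\tilde z,\tilde\Omega)$ be an independent copy, and put $q=v'\tilde v$ and $s=z'\tilde z$. Then $R\ge c\varepsilon\delta$ follows once we show that
$$
E_0|F|^2=E\big(qe^{\delta^2qs}1_{\Omega\cap\tilde\Omega}\big)\le C/d. \tag{21}
$$

We have $E(e^{\delta^2qs}\mid q)=G(q)^n$, where
$$
0<G(q)=1+\sum_{j\ge2}\frac{(\delta^2q)^j}{j!}(Ez_1^j)^2,\qquad |Ez_1^j|\le\varepsilon .
$$
Suppose that, for $|q|\le q_0$,
$$
G(q)\le1+dq^2/(4n),\qquad |G(q)-G(-q)|\le Cd|q|^3/n. \tag{22}
$$
Then the symmetry of $q$ and (19) give
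$$
E\{qG(q)^n1(|q|\le q_0)\}\le Cd\,E(q^4e^{dq^2/4})\le C/d. \tag{23}
$$

For the second term of (6), we may assume by (20) that $\Lambda$ exceeds a large constant. Take $\delta^2=\Lambda/2$ and $q_0=1$, and let $\Omega$ be the sure event. Then $n\varepsilon^2e^{\delta^2}/d=e^{\Lambda/2}/(e^\Lambda-e)\le1/4$. So (22) holds, and (23) is (21).

For the third term, take
$$
\delta^4=dL/(24k),\qquad q_0=1/(2\delta^2),\qquad \Omega=\{\text{at most }2k\text{ of the }z_i\text{ are positive}\}.
$$
By (20) we may assume that $\varepsilon\delta\ge n^{-1/2}$, which implies $k^3L\ge n$. For $|q|\le2q_0$,
$$
G(q)\le1+\varepsilon^2\delta^4q^2,\qquad |G(q)-G(-q)|\le\varepsilon^2\delta^6|q|^3.
$$
Here $n\varepsilon^2\delta^4=d\varepsilon L/24\le d/16$ and $n\varepsilon^2\delta^6\le d\varepsilon^{1/2}L^{3/2}$. Thus (22) and (23) hold, and $G(2q)^n\le e^{dq^2/4}$ for $|q|\le q_0$.

On $\Omega\cap\tilde\Omega$ we have $|s|\le|z||\tilde z|\le3k$. The variable $s$ is a sum of independent centered terms bounded by one, and its variance is at most $\varepsilon k$. Bennett's inequality and the concavity of the logarithm give
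$$
\Pr(|s|\ge t)\le2\exp\Big\{-\frac t2\log\Big(1+\frac t{\varepsilon k}\Big)\Big\}\le2e^{-Lt^2/(6k)},\qquad 0\le t\le3k.
$$
Consequently, by (19),
$$
E\big(e^{2\delta^2qs}1_{\Omega\cap\tilde\Omega}\big)\le E\{e^{Ls^2/(12k)}1(|s|\le3k)\}\le C.
$$
The expectations in (21) and (23) differ only on the events $\{|q|\le q_0\}\setminus(\Omega\cap\tilde\Omega)$ and $\{|q|>q_0\}\cap\Omega\cap\tilde\Omega$. By the Cauchy–Schwarz inequality, their difference is at most
$$
C\Pr(\Omega^c)^{1/2}+C\Pr(|q|>q_0)^{1/2}\le Ce^{-k/6}+Ce^{-3k/(2L)}.
$$
This is at most $C/n$, because $k^3L\ge n$ and $L\le\log n$. Hence (21) holds. Since $\Lambda\le CL$, the third term follows. $\square$

The last term requires a moment matching lemma.

**LEMMA A.1.** *For each integer $b\ge1$ there is a signed measure $\pi$ on $[0,b]$ such that*
$$
\int(\lambda+b^{-1})\,d|\pi|\le1,\qquad \int\lambda e^{-\lambda}d\pi\ge c,\qquad \int\lambda^je^{-\lambda}d\pi=0\quad(2\le j\le8b).
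$$

**PROOF.** Put $f_j(\lambda)=\lambda^je^{-\lambda}/(\lambda+b^{-1})$. By the Hahn–Banach and Riesz theorems, it suffices to show that $f_1$ has distance at least $c$ in $C[0,b]$ from the span of $f_2,\dots,f_{8b}$. So let $p$ be a polynomial of degree less than $8b$ with $p(0)=1$ and $|f_1p|\le\eta$ on $[0,b]$.

The polynomial $r(t)=p(bt^2)(1-t^2)^b$ has degree at most $18b$, and $r(0)=1$. Let $\|r\|$ be its supremum norm on $[-1,1]$, and let $t_0=1/(72b)$. For $t_0\le|t|\le1$, the bound $(1-t^2)^b\le e^{-bt^2}$ gives $|r(t)|\le(1+72^2)\eta$. For $|t|\le t_0$, Bernstein's inequality for polynomials gives $|dr/dt|\le18b\|r\|(1-t^2)^{-1/2}\le36b\|r\|$. Therefore $\|r\|\le(1+72^2)\eta+\|r\|/2$. Since $\|r\|\ge1$, we get $\eta\ge c$. $\square$

**PROOF OF THEOREM 3.1: THE LAST TERM.** By (20) we may assume that $d\ge k$ and $kd\ge n$, so that $d\ge3$. Let $K$ be a large absolute constant. Call an event *likely* if the probability of its complement can be made as small as we wish, uniformly in $n,d,\varepsilon,M$ and $T$, by taking $K$ large and then the upper bound on $\varepsilon$ small. Apply Lemma A.1 with $b=\lceil K\ell\rceil$, and write $\pi=\pi_+-\pi_-$.

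*The experiment.* Draw $\mu\sim N(0,t^2I_d)$, with $t$ large. Independently, draw pairs $(\lambda_j,\sigma_j)$ from a Poisson process on $[0,b]\times\{+1,-1\}$ with intensity $(k/K)\pi_\pm$ on the two copies of $[0,b]$. Attach to each pair an independent location $\zeta_j\sim N(\mu,I_d)$, called an atom. Form a list containing Poisson$(\lambda_j)$ copies of each $\zeta_j$ and Poisson$(2n)$ further independent $N(\mu,I_d)$ points. Put the list in random order and apply $T$ to its first $n$ entries, setting $T=0$ if it is shorter.

It is likely that $\sum\lambda_j\le k$ and that the list has at least $n$ entries. In that case, given $\mu$, all $(\lambda_j,\sigma_j,\zeta_j)$ and the length of the list, the entries are independent with distribution proportional to $2nN(\mu,I_d)+\sum\lambda_j\delta_{\zeta_j}$. This is an $\varepsilon$-contamination of $N(\mu,I_d)$.

Let $\xi$ be an independent standard normal vector, and define
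$$
\alpha=\frac{k}{2nK}\int\lambda e^{-\lambda}d\pi,\qquad \Xi=\sum_j(\sigma_j+\alpha)(\zeta_j-\mu)+K\sqrt k\,\xi .
$$
Then $c\varepsilon/K\le\alpha\le\varepsilon$. We bound the error $\mathbf e=T-\mu$ in the direction of $\Xi$. This direction depends on the atoms, but not on how they were sampled.

*A decomposition.* Let $y_1,\dots,y_N$ be the distinct points of the list, and put $Z=\sqrt N(\bar y-\mu)$. Set $g_i=\sigma_j+\alpha$ if $y_i=\zeta_j$, and $g_i=0$ if $y_i$ is not an atom. Then
$$
\Xi=\alpha\sqrt NZ+\Xi_1+\Xi_2+\Xi_3+K\sqrt k\,\xi .
$$
Here $\Xi_1$, $\Xi_2$ and $\Xi_3$ are the sums of $(g_i-\alpha)(y_i-\mu)$ over the points listed once, between $2$ and $8b$ times, and more than $8b$ times, respectively. In addition, $\Xi_2$ includes the terms $(\sigma_j+\alpha)(\zeta_j-\mu)$ of the unlisted atoms.

Condition on $\mu$ and the list. By the marking theorem for Poisson processes, the $g_i$ are independent, with laws depending only on the multiplicities, and the unlisted atoms form an independent Poisson process. For a point listed once, $g_i$ has variance at most $C\varepsilon$, and the mean of $g_i-\alpha$ is proportional to
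$$
-2n\alpha+(k/K)\int\lambda e^{-\lambda}d\pi=0.
$$
For a point listed between $2$ and $8b$ times, Lemma A.1 shows that $g_i-\alpha$ is a symmetric sign. Hence $\Xi_2$ is conditionally symmetric.

Put $a=T-\bar y$, so that $\mathbf e=a+Z/\sqrt N$. Almost surely $\mathbf e\neq0$, and
$$
\Xi'\mathbf e=\alpha|Z|^2+\Xi_3'\mathbf e+\{\alpha\sqrt NZ'a+\Xi_1'\mathbf e\}+\{\Xi_2'\mathbf e+K\sqrt k\,\xi'\mathbf e\}. \tag{24}
$$
The last bracket is conditionally symmetric, with density at most $1/(K\sqrt k|\mathbf e|)$. So it exceeds $\sqrt{Kk}\,|\mathbf e|$ with probability at least $1/2-K^{-1/2}$.

We claim that the first bracket is likely to be at most $\sqrt{Kk}\,|\mathbf e|$ in absolute value. Since $EN\le3n$ and $d\le n$,
$$
E\{(\Xi_1'\mathbf e)^2/|\mathbf e|^2\}\le C\varepsilon\,E\Big\|\sum_i(y_i-\mu)(y_i-\mu)'\Big\|\le Ck.
$$
Next, $Z$ is standard normal and independent of the centered list. Given both, $\bar y\sim N(Z/\sqrt N,t^2I_d)$. As $t\to\infty$, therefore, $Z$ becomes independent of the whole list, and so of $a$, in total variation. If $a\neq0$ and $\vartheta$ is the angle between $a$ and $Z$, then $|\mathbf e|\ge|a|\sin\vartheta$, so $|Z'a|\le|\mathbf e||Z||\cot\vartheta|$. Under independence, $E(|Z||\cot\vartheta|)\le C$ for $d\ge3$. As $E(\alpha^2N)\le3k$, the claim follows from Markov's inequality when $t$ is large.

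*The frequent atoms.* Since $\Pr\{\text{Poisson}(b)>8b\}\le e^{-6b}$ and $|\pi|$ has mass at most $b$, the expected number of terms in $\Xi_3$ is at most $ke^{-5b}$. If $k\le M/\varepsilon$, then $\ell=\log(ek)$ and it is likely that $\Xi_3=0$.

Otherwise $M<n\varepsilon^2$, so $KMd/n<n$. As $d\ge k$, (7) makes $|\mathbf e|^2\le KMd/n$ likely. Also $E|\Xi_3|^2\le dke^{-5b}$. In either case it is likely that
$$
|\Xi_3'\mathbf e|\le K\varepsilon d\,e^{\ell/2-5b/2}\le Ke^{-2K}\varepsilon d.
$$

Finally, $|Z|^2\ge d/K$ is likely. So is $|\Xi|\le K^2\sqrt{bkd}$, because $E|\Xi|^2\le(4b+K^2)kd$. Fix $K$ large. By (24), with probability at least $1/3$ the sample comes from an $\varepsilon$-contamination and
$$
\frac{\Xi'\mathbf e}{|\Xi|}\ge\frac{c\,\varepsilon d}{\sqrt{\ell kd}}=c\Big(\frac{\varepsilon d}{n\ell}\Big)^{1/2}.
$$
Conditioning on $\mu$, $\xi$, all $(\lambda_j,\sigma_j,\zeta_j)$ and the length of the list fixes both the distribution and the direction. This gives the required bound on $R$. $\square$

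**PROOF OF BOUND (18).** If $kd\le n$, the two-point bound without outliers suffices. Otherwise $d\ge3$, and we simplify the preceding proof. Take $N=n$ independent points $y_i\sim N(\mu,I_d)$ and independent Bernoulli$(\alpha)$ variables $g_i$, with $\alpha=\varepsilon/K$. Put $\Xi=\sum g_i(y_i-\mu)+K\sqrt k\,\xi$. Then (24) holds with $\Xi_2=\Xi_3=0$, the other bounds hold with $b=1$, and $\sum g_i\le k$ is likely. Now condition on $\mu$, $\xi$, the $g_i$ and the points with $g_i=1$. $\square$

We need three lemmas for Theorem 4.1.

**LEMMA A.2.** *Let $P\in\mathcal E_A$ have $\mu=0$ and $\Sigma=I_d$, and let $d\le cn$ and $\varepsilon\le c$. There is an event $\mathcal G$, determined by the first sample and of probability at least $1-e^{-cn}$, on which $|\tilde\mu|\le C$ and $cI_d\le\tilde\Sigma\le CI_d$. Moreover, $E(|\tilde\mu|^21_{\mathcal G})\le C(d/n+\varepsilon^2)$.*

**PROOF.** Let $\eta$ be the largest absolute difference between the empirical measure and $P$ over halfspaces, and let $\mathcal G=\{\eta\le1/10\}$. The Vapnik–Chervonenkis and bounded differences inequalities give $E\eta^2\le C(d/n+\varepsilon^2)$ and $\Pr(\mathcal G^c)\le e^{-cn}$.

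The origin has empirical depth at least $1/2-\eta$. Hence $F_o(|\tilde\mu|)\le1/2+2\eta$, and (2) gives $|\tilde\mu|\le2A\eta$ on $\mathcal G$. On $\mathcal G$, (2) also gives $1/(5A)\le s(u)\le A$ for unit $u$. So $A^2I_d$ satisfies (8), and every solution of (8) lies between $cI_d$ and $CI_d$. $\square$

**LEMMA A.3.** *Let $n\ge4J$, $0\le V\le n$ and $\omega(V)=Eh_N$, where $N$ is Binomial$(n,V/n)$. Then $\max_j|h_j|\le e^{3J}$, and*
$$
|\omega(V)|\le1,\qquad V\omega(V)^2\le1/J,\qquad |1-\omega(V)|\le CJV.
$$

**PROOF.** The polynomial $p(x)=\sum c_jx^j$ satisfies the Chebyshev identity
$$
p(4J\sin^2\vartheta)=\frac{\sin(2J+1)\vartheta}{(2J+1)\sin\vartheta}.
$$
Hence $|p(x)|\le1$ and $xp(x)^2\le1/J$ on $[0,4J]$. All $J$ roots lie in this interval, so $|p(x)|\le(x/J)^J/(2J+1)$ for $x>4J$.

If $V=n$, then $\omega(V)=0$. Otherwise $\omega(V)=(1-V/n)^np(x)$, with $x=V/(1-V/n)\ge V$. This proves the first two bounds on $\omega$ when $x\le4J$. When $x>4J$, they follow from
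$$
(2J+1)|\omega(V)|\le(1-V/n)^{n-J}(V/J)^J\le e^{-3V/4}e^{V/2}.
$$
Since $(J+i)(J+1-i)\le2J^2$, we have $|c_j|\le(2J)^j/(j!)^2$. Thus $|h_j|\le(8J/3)^j/j!\le e^{3J}$. The same bound on $c_j$ gives $|1-\omega(V)|\le CJV$ when $JV\le1$, and the case $JV>1$ is immediate. $\square$

The next lemma is where we use the fact that the outliers are independent draws from one distribution. Its second half adapts the cut norm argument of Rudelson and Vershynin (2007).

**LEMMA A.4.** *Let $\xi_1,\dots,\xi_r$ be independent with law $Q$. Let $\kappa$ be a bounded symmetric kernel with $\iint\kappa^2\,dQ\,dQ\le\sigma^2$, whose integral operator on $L^2(Q)$ is bounded below by $-\beta$, where $\beta\ge0$. Then*
$$
E\max_{U\subset\{1,\dots,r\}}\Big\{-\sum_{i,j\in U,\ i\ne j}\kappa(\xi_i,\xi_j)\Big\}\le C(r^2\beta+r^{3/2}\sigma).
$$

**PROOF.** Assume $r\ge2$ and $\sigma>0$, and put $\beta_0=\beta+\sigma/\sqrt r$. Let $\kappa_+(y,z)=\sum\lambda_le_l(y)e_l(z)$ be the finite part of the spectral expansion with $\lambda_l>\beta_0$. It is positive semidefinite, so its off-diagonal sum over any $U$ is at least $-\sum_{i\le r}\kappa_+(\xi_i,\xi_i)$. The last sum has expectation $r\sum\lambda_l\le r\sigma^2/\beta_0\le r^{3/2}\sigma$.

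The remainder $\kappa_0=\kappa-\kappa_+$ has operator norm at most $\beta_0$ and $L^2$ norm at most $\sigma$. An off-diagonal sum is four times the average, over all partitions $(B_1,B_2)$ of the indices, of its part with $i\in B_1$ and $j\in B_2$. It therefore suffices to bound, for a fixed partition,
$$
E\sup_a\sum_{i\in B_1}|f_a(\xi_i)|,\qquad f_a=\sum_{j\in B_2}a_j\kappa_0(\cdot,\xi_j),\quad|a_j|\le1.
$$
For a class of functions $f$ and independent random signs $\epsilon_i$, symmetrization and contraction give
$$
E\sup_f\sum_i|f(\xi_i)|\le r\sup_f\int|f|\,dQ+2E\sup_f\sum_i\epsilon_if(\xi_i). \tag{25}
$$
Apply (25) to the $f_a$, conditionally on $(\xi_j)_{j\in B_2}$. The last term contributes at most $2\sum_jE|\sum_i\epsilon_i\kappa_0(\xi_i,\xi_j)|\le2r^{3/2}\sigma$. For the other term,
$$
\sup_a\int|f_a|\,dQ=\sup_{|g|\le1}\sum_{j\in B_2}|(\kappa_0g)(\xi_j)|.
$$
By (25) again, its expectation is at most
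$$
r\beta_0+2E\int\Big|\sum_j\epsilon_j\kappa_0(y,\xi_j)\Big|\,dQ(y)\le r\beta_0+2\sqrt r\,\sigma.\qquad\square
$$

**PROOF OF THEOREM 4.1.** By equivariance take $\mu=0$ and $\Sigma=I_d$. The complement of $\mathcal G$ contributes at most $ne^{-cn}\le C/n$ to the squared risks. From now on we condition on a first sample in $\mathcal G$.

*Step 1: Reduction.* A standardized good observation has the form $m+\Gamma Z$, where $\Gamma=\tilde\Sigma^{-1/2}$ and $m=-\Gamma\tilde\mu$. Let $P_0$ be the law of $Y=g(m+\Gamma Z)(m+\Gamma Z)$, let $\nu$ be its mean, and let $\bar g=Eg(m+\Gamma Z)$. The $Y_i$ and $Y_i^*$ are independent with law $(1-\varepsilon)P_0+\varepsilon Q$ for a new $Q$, and all lie in the ball $|y|^2\le2C_0d$.

By (2) and (19), $\Pr(|Z|\le C\sqrt d)\ge1/2$, so $\bar g\ge1/2$ when $C_0$ is large. Since $Y=0$ unless $|Z|\le C\sqrt d$, (19) also gives
$$
\Pr(|u'Y|>t)\le2e^{-ct^2},\qquad |u|\le1. \tag{26}
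$$
In particular $|\nu|\le C$. By symmetry,
$$
\nu-\bar gm=\tfrac12E[\{g(m+\Gamma Z)-g(m-\Gamma Z)\}\Gamma Z].
$$
The difference in braces is at most $Cd^{-1}|m'\Gamma Z|\,1(|Z|\le C\sqrt d)$ in absolute value. Hence $|\nu-\bar gm|\le C|m|/d$. Moreover, $E(\hat g-\bar g)^2\le C(1/n+\varepsilon^2)$ and
$$
T=\tilde\Sigma^{1/2}\{(\hat\nu-\nu)+(\nu-\bar gm)+(\bar g-\hat g)m\}/\hat g .
$$
By Lemma A.2, the average of $|m|^2(d^{-2}+e^{-\Lambda})$ over $\mathcal G$ is at most $C(1/n+\varepsilon^2)$. So it suffices to prove, for each fixed unit vector $u$,
$$
E\{u'(\hat\nu-\nu)\}^2\le C(\rho_M^2+|m|^2e^{-\Lambda}),\qquad E|\hat\nu-\nu|^2\le C\{M(d/n+\varepsilon^2)+|m|^2e^{-\Lambda}\}. \tag{27}
$$

Let $I$ index the good observations of the second sample, and let $r=n-|I|$. Then $Er^2\le2k^2$. The vector $\nu_I=n^{-1}\sum_{i\in I}Y_i$ satisfies
$$
E\{u'(\nu_I-\nu)\}^2\le C(1/n+\varepsilon^2),\qquad E|\nu_I-\nu|^2\le C(d/n+\varepsilon^2).
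$$
It remains to compare $\hat\nu$ with $\nu_I$.

*Step 2: The case $d\le k$.* For any index set $U$ and unit vector $v$, the sum $\sum_{i\in U}v'Y_i$ is within $\Psi(U)$ of $\sum_{i\le n}\{v'Y_i-\psi(v'Y_i)\}$. Therefore $n|\hat\nu-\nu_I|\le\Psi(S)+\Psi(I)\le2\Psi(I)$.

The map $x\mapsto g(x)x$ is odd and $C$-Lipschitz. Comparing $Y$ with the symmetric vector $g(\Gamma Z)\Gamma Z$, which also satisfies (26), gives $|E\psi(v'Y)|\le C|m|e^{-c\tau^2}$.

For $v_1,v_2$ in the unit ball, the increment $\psi(v_1'Y)-\psi(v_2'Y)$ is bounded by $|(v_1-v_2)'Y|$. It vanishes unless $|v_1'Y|>\tau$ or $|v_2'Y|>\tau$. So its $j$th absolute moment is at most $j!\,(C|v_1-v_2|)^je^{-c\tau^2}$. By Bernstein's inequality, the centered sum of these increments over $I$ exceeds $C|v_1-v_2|(e^{-c\tau^2}\sqrt{nt}+t)$ in absolute value with probability at most $2e^{-t}$. Chaining over $2^{-j}$-nets, whose log-cardinalities are at most $Cjd$, yields
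$$
E\Psi(I)^2\le C\{\tau^2k^2+(n^2|m|^2+nd)e^{-c\tau^2}+d^2\}.
$$
For large $C_1$ we have $e^{-c\tau^2}\le e^{-\Lambda}\le n\varepsilon^2/d$. Thus $E|\hat\nu-\nu_I|^2\le C(\varepsilon^2\Lambda+|m|^2e^{-\Lambda})$. Since $\varepsilon^2\Lambda\le\varepsilon^2+d/n$, this proves (27).

In the remaining steps $d>k$. Put $H=e^{3J}$. From (11), $n\ge4J$ and
$$
\varepsilon\Delta\le C\rho_M,\qquad d\le Jk\Delta^2,\qquad dL\le k\Delta^4,\qquad H^2J^4\le C\min(k,M/\varepsilon)^{1/2}. \tag{28}
$$

*Step 3: The set $I$ is admissible with probability at least $1-n^{-4}$.* Condition on $I$. Fix $U\subset I$ of size $j$ and coefficients with $\sum a_i^2=1$. The left side of (12) is four times the average, over partitions $(B_1,B_2)$ of $U$, of the inner product of $\sum_{B_1}a_iY_i$ and $\sum_{B_2}a_iY_i$.

These two vectors are independent, and their means have norm at most $C\sqrt j$. By (26), their centered moment generating functions are bounded by that of $N(0,CI_d)$. Replacing each in turn by a normal vector bounds the moment generating function of the inner product by $\exp(Cj|\lambda|+Cd\lambda^2)$ for $|\lambda|\le c$. By Jensen's and Markov's inequalities, the left side of (12) exceeds $C(j+\sqrt{dt}+t)$ in absolute value with probability at most $2e^{-t}$.

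Take $t=C(j+k)L$, so that this threshold is at most $C(j+k)\Delta^2$. Sum over a $1/4$-net of at most $9^j$ coefficient vectors, over at most $\binom nj\le e^{jL+k}$ sets, and over $j$. Since $kL\ge\log n$, the assertion follows for large $C_2$.

If $U$ is contained in an admissible set, restoring the diagonal in (12) and using (28) gives
$$
\Big\|\sum_{i\in U}Y_iY_i'\Big\|\le CJ(|U|+k)\Delta^2. \tag{29}
$$

*Step 4: The good observations.* Put $V(y)=nE\phi(y,Y_1^*)$. Unconditionally, $N(y)$ is Binomial$(n,V(y)/n)$, so $w(y)=EW(y)$ equals $\omega(V(y))$. Write $a_i=u'Y_i$, $w_i=w(Y_i)$ and $W_i=W(Y_i)$. Then
$$
n\,u'(\hat\nu-\nu_I)=-\sum_{I\setminus S}a_i+\sum_{I\cap S}(w_i-1)a_i+\sum_{S\setminus I}w_ia_i+\sum_S(W_i-w_i)a_i. \tag{30}
$$
We show that each sum has second moment at most $Ck^2\Delta^2$. By (28), this proves the first part of (27).

If $I$ is admissible, then $|S|\ge|I|$, so $|I\setminus S|\le r$. The first sum is then bounded in absolute value by $Cr\sqrt L+\sum_I(|a_i|-C\sqrt L)_+$. By (26), this has second moment at most $Ck^2L$. The event that $I$ is not admissible contributes at most $Cn^2d\cdot n^{-4}$.

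For large $C_3$, (26) gives
$$
E[\{1+(u'Y)^2\}(|Y'z|-C_3\sqrt{dL})_+^2]\le Cd\varepsilon^5
$$
for $Y\sim P_0$ and all $|z|^2\le2C_0d$. Since $k^2\Delta^4\ge kd$, it follows that
$$
E[\{1+(u'Y)^2\}V(Y)]\le C\varepsilon^4. \tag{31}
$$
Lemma A.3 gives $(1-w)^2\le CJV$. So the second sum in (30) has second moment at most $Cn^2J\varepsilon^4\le Ck^2$.

*Step 5: The retained outliers.* Split the kernel $w(y)w(z)y'z$ as $\kappa_1+\kappa_2$, where $\kappa_1$ is its restriction to $\{\phi=1\}$. Since $k\int\phi(y,z)\,dQ(z)\le V(y)$, Lemma A.3 gives
$$
w(y)^2\int\phi(y,z)\,dQ(z)\le\frac1{kJ}. \tag{32}
$$
Now $|\kappa_1(y,z)|\le Cd\,|w(y)w(z)|\phi(y,z)$. By (32) and the inequality $2|xy|\le x^2+y^2$, the operator with kernel $|\kappa_1|$ on $L^2(Q)$ has norm at most $Cd/(kJ)\le C\Delta^2$. In particular, $\iint|\kappa_1|\,dQ\,dQ\le C\Delta^2$.

On $\{\phi<1\}$ we have $(y'z)^2\le CdL+2k^2\Delta^4\phi(y,z)$. So (28) and (32) give $\iint\kappa_2^2\,dQ\,dQ\le Ck\Delta^4$.

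Let $f(y)=w(y)u'y$ and $\kappa(y,z)=\kappa_2(y,z)-f(y)f(z)$. The kernel
$$
\kappa_1(y,z)+\kappa(y,z)=w(y)w(z)\,y'(I_d-uu')z
$$
is positive semidefinite. This has two consequences. First, the operator of $\kappa$ is bounded below by $-C\Delta^2$. Second, $\int f^2dQ$ is at most the operator norm of $\kappa_1+\kappa_2$, hence at most $C\sqrt k\Delta^2$. Thus Lemma A.4 applies to $\kappa$, with $\beta=C\Delta^2$ and $\sigma=C\sqrt k\Delta^2$.

With $U=S\setminus I$,
$$
\Big(\sum_{i\in U}w_ia_i\Big)^2=\sum_{i\in U}f(Y_i)^2+\sum_{i,j\in U,\ i\ne j}\{w_iw_jY_i'Y_j-\kappa_1(Y_i,Y_j)-\kappa(Y_i,Y_j)\}.
$$
Given $I$, the $r$ outliers are independent with law $Q$. Bound the sums of $f^2$ and $|\kappa_1|$ by the corresponding sums over all outliers. Bound the sum of $w_iw_jY_i'Y_j$ by (12), and the sum of $-\kappa$ by Lemma A.4. The conditional expectation is then at most
$$
C\Delta^2\{r\sqrt k+r(r+k)+r^2+r^{3/2}\sqrt k\},
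$$
and this has expectation at most $Ck^2\Delta^2$.

*Step 6: The fluctuation of the weights.* Condition on the second sample and on $I$, and let $U\subset S$. Replacing $\phi(y,Y_j^*)$ by zero changes $W(y)$ by at most $2H\phi(y,Y_j^*)$. For $|z|^2\le2C_0d$, (28) and (29) give
$$
\sum_{i\in U}\phi(Y_i,z)\le\frac{\sum_{i\in U}(Y_i'z)^2}{k^2\Delta^4}\le CJ^2\,\frac{|U|+k}k .
$$
The Efron–Stein and Cauchy–Schwarz inequalities now yield
$$
\operatorname{Var}\Big(\sum_UW_ia_i\Big)\le4H^2nE\Big\{\sum_U|a_i|\phi(Y_i,Y_1^*)\Big\}^2\le CH^2J^2\,\frac{|U|+k}k\sum_Ua_i^2V(Y_i). \tag{33}
$$
We divide $S$ into three parts.

For $U=S\cap I$, (31) shows that the right side of (33) has expectation at most $CH^2J^2n\varepsilon^3\le Ck^2$.

For the retained outliers with $V(Y_i)\le20J$, (29) bounds the right side of (33) by $CH^2J^4(r+k)^2\Delta^2/k\le C(r+k)^2\Delta^2$.

If $V(y)>20J$, then
$$
EW(y)^2\le H^2\Pr\{N(y)\le J\}\le H^22^Je^{-V(y)/2}\le e^{-3J}.
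$$
By Minkowski's inequality and (29), the remaining outliers contribute a variance of at most $e^{-3J}(\sum_{S\setminus I}|a_i|)^2\le Cr(r+k)\Delta^2$. Hence the last sum in (30) also has second moment at most $Ck^2\Delta^2$.

*Step 7: The total risk.* We have
$$
n(\hat\nu-\nu_I)=-\sum_{I\setminus S}Y_i+\sum_{S\setminus I}W_iY_i+\sum_{S\cap I}(W_i-1)Y_i.
$$
When $I$ is admissible, (29) bounds the squared norms of the first two sums by $CH^2Jr(r+k)\Delta^2$. Only the first of these bounds uses the admissibility of $I$, and its failure is negligible as in Step 4.

The third sum has squared norm at most $CJn\Delta^2\sum_I(W_i-1)^2$. Also $E\{W(y)-1\}^2\le4H^2\Pr\{N(y)\ge1\}\le4H^2V(y)$. Using (31), then $\Delta^2\le3Ld/k$, and then (28), we obtain
$$
E|\hat\nu-\n_I|^2\le CH^2J\varepsilon^2\Delta^2\le CH^2J\varepsilon L\,\frac dn\le CM\,\frac dn ,
$$
where $\n_I$ stands for $\nu_I$. This is the second part of (27). $\square$
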